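# Fair Model Reuse Can Be Exponentially Slow: A Critical Spectral Gap for Dynamic Aggregation on Time-Varying Regular Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DA-DPFL scheme for Decentralized Federated Learning (DFL), clients train in a fresh random order every round and reuse the models that earlier neighbors have just produced. Its convergence analysis assumes uniformly random neighbors. We determine how far such guarantees extend to time-varying undirected networks with $K$ clients, common degree $M\ge5$ and spectral gap $\lambda$, when masks are full and waiting has no cutoff. Without reuse, consensus takes $O(1/\lambda)$ rounds. With reuse, there is a critical gap of order $M^{-2}$. Above it, the same bound holds. Below it, the worst-case number of rounds is $K^{\Theta(1/(M\sqrt\lambda))}$ for large, suitably divisible $K$. In that regime, training can also stay away from stationarity forever on smooth convex losses, under every stepsize sequence bounded by the inverse smoothness. If clients instead draw one of $D$ time slots, both failures occur exactly when $D\ge4$.

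**Index Terms:** Decentralized Federated Learning, Model Reuse, Consensus, Lower Bounds.

## I. Introduction

DFL replaces the central server with averaging between neighbors. Usually all clients train in parallel, so each one aggregates models from the previous round. Long et al. [1] proposed *dynamic aggregation* as part of DA-DPFL. Each round, clients receive random reuse indexes, and a client waits for the newly trained models of its lower-indexed neighbors. They derive an $O(1/\sqrt T)$ rate in which reuse multiplies the effective number of local steps by $(3M+2)/(2M+2)$. The schedule is offered for any topology, but the analysis samples neighbors uniformly.

For parallel DFL, guarantees extend to every sequence of symmetric doubly stochastic mixing matrices with a spectral gap [2]. One might expect the same of DA-DPFL on regular undirected graphs, where all weights are equal and the order treats all clients alike. We show that this extension is impossible, and we locate the point at which it fails.

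The cause is short cycles. A chain of reuse cannot pass through a client twice, so a client in many triangles starts fewer chains. The resulting imbalance is only $O(1/M)$ per round, but a changing topology can compound it.

**Our contributions**, for $M\ge5$, full masks and no waiting cutoff, are:

**(i)** We identify the critical spectral gap for consensus as $M^{-2}$, up to absolute constants.

**(ii)** Below it, we determine the logarithm of the worst-case consensus time up to an absolute factor, for large, suitably divisible $K$.

**(iii)** We give convex losses on which, in that regime, no stepsize sequence bounded by the inverse smoothness approaches stationarity.

**(iv)** We show that reuse with three random time slots has an $O(1/\sqrt T)$ rate on every network in our class, while four slots already admit both failures.

## II. Related Work

**Sequential updates:** Without training, reuse is a Gauss–Seidel iteration in random order. For a fixed matrix, Oswald and Zhou [3] bound its rate by the spectrum, and Gürbüzbalaban et al. [4] compute exact speedups for permutation-invariant problems. Li and Lyu [5] analyze a single model passed through all clients. These works do not treat a changing graph.

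**Dynamic graphs:** The closest results concern parallel averaging and random walks. Avin et al. [6] and Olshevsky and Tsitsiklis [7] give exponential lower bounds when degrees fluctuate; [7] attributes the consensus result to Cao, Spielman and Morse. We borrow from these examples the idea of relabeling vertices to turn an imbalance into a drift. Fixed degrees remove their obstruction [7], and connected regular graphs mix in $O(K^2)$ steps [8]. In our example, degrees and weights are constant. The imbalance comes from the random update order, and we find its threshold and its tight exponent.

**Techniques:** We use the duality between averaging and coalescing walks (see [9] for dynamic graphs) and a quadratic comparison in the style of Touri and Nedić [10]. Our upper bound uses a Stroock–Varopoulos inequality for exponents below one, as in Mossel et al. [11].

## III. Problem Fundamentals & Preliminaries

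Throughout, $M\ge5$ and $w=1/(M+1)$. The letters $c,C$ denote positive absolute constants that may change between lines. Inequalities between vectors or matrices, and powers of vectors, are entrywise.

A *$(K,M,\lambda)$-network* is a sequence of simple undirected $M$-regular graphs on $K$ clients whose mixing matrices $W^t=w(I+\text{adjacency matrix})$ satisfy
$$\|W^t-\mathbf 1\mathbf 1^\top/K\|_2\le1-\lambda .$$
The sequence may be random, but it is independent of the algorithm's randomness.

In round $t$, the clients draw independent uniform indexes $s_k^t\in\{1,\dots,D\}$. For $D=\infty$, they draw from $[0,1]$. Client $k$ forms
$$\tilde\omega_k^t=\sum_{j:\,s_j^t<s_k^t}W^t_{kj}\,\omega_j^{t}+\sum_{j:\,s_j^t\ge s_k^t}W^t_{kj}\,\omega_j^{t-1}.\tag{1}$$
It obtains $\omega_k^t$ from $\tilde\omega_k^t$ by $E_l$ stochastic gradient steps of size $\eta_t$ on its loss $f_k$.

The case $D=1$ is parallel DFL. The case $D=\infty$ is the schedule of [1], with full masks and the waiting threshold $N=M$ used in its main experiments. For finite $D$, a waiting chain contains at most $D$ clients.

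As in [1], we measure optimization by $\mathbb E\|\nabla f(\tilde\omega^t)\|^2$, where $f=\frac1K\sum_kf_k$ and $\tilde\omega^t=\frac1K\sum_k\tilde\omega_k^t$.

We measure disagreement by $V(y)=\frac1K\sum_k\|y_k-\bar y\|^2$, where $\bar y$ is the mean. The *consensus time* $\tau_D(K,M,\lambda)$ is the least $t$ such that, with zero stepsizes, $\mathbb EV(\omega^t)\le1/2$ for every $(K,M,\lambda)$-network and every $\omega^0\in[-1,1]^K$.

## IV. The Hard Network

### A. Overview

The network has two sides, $+$ and $-$. Each side is a chain of levels that shrink slowly away from the junction. Every round, half of each level is placed in cliques, and the other half sees few short cycles. The links to the next level run from the second kind of client to the first. Under reuse, this shifts influence toward the two small ends.

### B. Level Sizes

Set
$$d_0=\lceil M/2\rceil,\qquad d_2=\lfloor M/4\rfloor,\qquad d_1=M-d_0-d_2,\qquad m_0=8(d_0+1).$$
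Then $d_0\ge3$ and $wd_i\ge1/8$ for each $i$.

Let $\beta=C_1\sqrt\lambda$ and $r=C_2M$, where $C_1,C_2$ are large absolute integers. Choose $n_*$ large in terms of $M$. Then choose $K_M$ to be a sufficiently large multiple of $4m_0$. Suppose that $\lambda\le c/M^2$ and that $K\ge K_M/\sqrt\lambda$ is a multiple of $K_M$. By decreasing $c$, we can make $\beta M$ and $\beta r$ smaller than any given absolute constant.

Put $L=\lfloor\beta^{-1}\log(K\beta/(8n_*))\rfloor$ and define $n$ by $4n\sum_{a=0}^Le^{-\beta a}=K$. Then $ne^{-\beta L}\ge n_*$. Round each $ne^{-\beta a}$ down to a multiple of $m_0$, and add $m_0$ to the first few terms to restore the sum. This gives $n_0\ge\dots\ge n_L$ with $4\sum_an_a=K$ and
$$|n_a-ne^{-\beta a}|\le m_0,\qquad 1-\frac{n_{a+1}}{n_a}\le\varepsilon:=\beta+\frac{4m_0}{n_*}\quad(a<L).\tag{2}$$
With $\Lambda=L-r$, the choice of $K_M$ also gives
$$\beta\Lambda\ge\tfrac12\log(K\sqrt\lambda).\tag{3}$$
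On each side, level $a$ has $2n_a$ clients. Levels $0,\dots,r$ of both sides form the *center*. Set $n_{L+1}=0$.

### C. Time-varying Topology

**Algorithm 1: One round of the hard network.** All choices are uniform and are made afresh for each side, level and round.

1. Redistribute the clients of the center among its levels on both sides. All other clients keep their side and level.
2. Split level $a$ into sets $A_a,B_a$ of size $n_a$. Choose $A_a'\subseteq A_a$ of size $n_{a+1}$. Call the clients of $A_a\setminus A_a'$ *spare*.
3. (Color 0.) Partition $B_a$ into cliques of size $d_0+1$. On $A_a$, draw a $d_0$-regular graph conditioned to have second adjacency eigenvalue at most $0.95d_0$.
4. (Color 1.) Draw a $d_1$-regular bipartite graph between $A_a$ and $B_a$.
5. (Color 2.) Draw $d_2$-regular bipartite graphs between $A_a'$ and $B_{a+1}$, and between the two copies of $B_0$.
6. On the spare clients of each level, draw a $d_2$-regular graph that avoids the existing edges.

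By Friedman's theorem [12], for fixed $d\ge3$ the second eigenvalue of a uniform $d$-regular graph is at most $2\sqrt{d-1}+o(1)$ with probability tending to one. So the condition in Step 3 has probability at least $1/2$ when $n_*$ is large.

A nonempty spare set has even size at least $4M$. Dirac's theorem, applied $d_2$ times to its unused pairs, supplies $d_2$ disjoint perfect matchings, so Step 6 is possible. The resulting graph is simple and $M$-regular.

## V. Theoretical Analysis

The optimization results use the following standard assumptions, as in [1].

**Assumption 1 (Smoothness).** Each $\nabla f_k$ is $\mu$-Lipschitz, and $f$ is bounded below.

**Assumption 2 (Bounded variance).** Given the past and the indexes, stochastic gradients are unbiased with variance at most $\sigma_l^2$. Also, $\frac1K\sum_k\|\nabla f_k-\nabla f\|^2\le\sigma_g^2$ everywhere.

Fix a round with mixing matrix $W$, and define
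$$F_{kj}=W_{kj}\mathbf 1\{s_j<s_k\},\qquad R=(I-F)^{-1},\qquad P=R(W-F)=I-R(I-W).$$
The matrix $F$ is nilpotent. Without training, (1) reads $\omega^t=P\omega^{t-1}$.

Let $q_j$ be the probability that $j+1$ given distinct clients have strictly decreasing indexes. Thus $q_j=\binom D{j+1}D^{-j-1}\le1/(j+1)!$, and $q_j=1/(j+1)!$ for $D=\infty$. Let $U_j(u,v)$ be $w^j$ times the number of self-avoiding $j$-step paths from $u$ to $v$. Finally, put
$$\Gamma=0\ \text{ if }D\le3,\qquad \Gamma=2/M\ \text{ if }D\ge4 .$$

**Proposition 1.** Given the graph, the vector $g=\sum_{j\ge0}q_jU_j\mathbf 1$ satisfies
$$\mathbf 1^\top\mathbb ER=g^\top,\qquad \mathbf 1^\top\mathbb EP=\mathbf 1^\top-g^\top(I-W),\qquad 1\le g\le2,\qquad\max g-\min g\le\Gamma .$$

*Proof.* See Appendix A.

**Theorem 1 (Consensus).** There are absolute constants $c,C>0$ and, for each $M\ge5$, an integer $K_M\ge2$ such that the following hold.

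(a) If $D\le3$ or $\lambda\ge C/M^2$, then $\tau_D\le C/\lambda$.

(b) If $4\le D\le\infty$, $\lambda\le c/M^2$, and $K\ge K_M/\sqrt\lambda$ is a multiple of $K_M$, then
$$\tau_D\ge(K\sqrt\lambda)^{c/(M\sqrt\lambda)}.$$

(c) If $\lambda\le c/M^2$, then $\tau_\infty\le K_M\,K^{C/(M\sqrt\lambda)}$.

In particular, if $\lambda\le c/M^2$ and $K\ge K_M/\lambda$ is a multiple of $K_M$, then, with absolute implied constants,
$$\log\tau_\infty=\Theta\!\left(\frac{\log K}{M\sqrt\lambda}\right).$$

*Proof.* See Appendix C.

**Theorem 2 (Optimization).** Let all clients start at $\omega^0$, and put $\Delta=f(\omega^0)-\inf f$.

(a) Under Assumptions 1–2 and the condition of Theorem 1(a), take a constant stepsize with $0<\gamma:=\eta E_l\le c\lambda^2/\mu$. On every $(K,M,\lambda)$-network,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\tilde\omega^t)\|^2\le C\left[\frac{\Delta}{\gamma T}+\Big(\frac{\mu\gamma}{\lambda^2}+\frac{\Gamma^2}{\lambda}\Big)(\sigma_l^2+\sigma_g^2)\right].$$

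(b) Under the conditions of Theorem 1(b), use the network of Algorithm 1. There are convex losses on $\mathbb R$ and a starting point, with $\mu=\sigma_g=1$, $\sigma_l=0$ and $\Delta\le1/2$, such that
$$\mathbb E|f'(\tilde\omega^t)|^2\ge10^{-3}$$
for every $t\ge1$, every $E_l\ge1$ and every deterministic sequence $\eta_t\in[0,1]$.

*Proof.* See Appendix D.

**Remark 1.** For fixed $M$ and $\lambda=(K_M/K)^2$, Theorem 1(b) gives $e^{\Omega(K)}$ rounds. Parallel averaging needs $O(K^2)$ rounds on the same network. For a small fixed $\lambda$, reuse turns a consensus time independent of $K$ into a high power of $K$.

**Remark 2.** For $D=\infty$, the first two terms of $g$ sum to $(3M+2)/(2M+2)$, the factor in [1]. The first term that can differ between clients is $j=3$, which detects triangles. For $D=3$ this term vanishes, and $g$ is a constant that tends to $37/27$ as $M\to\infty$. Theorem 2(a) then gives the rate $O(1/\sqrt T)$ with $\gamma\propto T^{-1/2}$.

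**Remark 3.** Theorem 2(b) does not contradict the theorem of [1], which concerns uniformly random neighbors. It rules out extending that theorem to all regular networks with a spectral gap. We do not optimize constants or estimate $K_M$, so we make no prediction for networks of the size tested in [1].

## VI. Conclusions

Equal weights and a uniformly random order do not give clients equal influence under model reuse. On time-varying regular networks, the imbalance can be compounded once the spectral gap falls below order $M^{-2}$. Three random time slots remove it in expectation. Our results do not cover cutoffs $0<N<M$ or client-specific masks. We also leave open the exact exponent for finite $D\ge4$, and whether the residual term in Theorem 2(a) is tight.

## Appendix

### A. Reuse Path Analysis

Give each client an independent *pointer*, uniform on its closed neighborhood. The *walk* from $v$ starts at $u_0=v$ and follows pointers. It stops after the first step $\ell\ge1$ with $s_{u_\ell}\ge s_{u_{\ell-1}}$. We say that it *visits* the distinct clients $u_0,\dots,u_{\ell-1}$ and *ends* at $u_\ell$.

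Given the graph and indexes, $R_{vu}$ is the probability of visiting $u$, and $P_{vu}$ is the probability of ending at $u$. Averaging over the indexes gives
$$\mathbb EF^j=q_jU_j,\qquad\Pr(\ell\ge j)\le1/j!.\tag{4}$$
Given any history of the walk, at least $j$ further steps require $j-1$ new clients with decreasing indexes. So the expected number of further steps is at most $e$.

Concatenate the walks of rounds $t,t-1,\dots,1$, and call the successive endpoints $X_1,\dots,X_t$, with $X_0=v$. Without training,
$$\omega_v^t=\mathbb E[\omega^0_{X_t}\mid\text{graphs, indexes}].\tag{5}$$

*Proof of Proposition 1.* The identities follow from (4) and the symmetry of $U_j$. The entry $(U_j\mathbf 1)_v$ is the probability that $j$ steps of the Markov chain $W$ from $v$ are self-avoiding. It lies in $[1-wj(j+1)/2,\,1]$. Hence $1\le g\le e-1$ and
$$\max g-\min g\le w\sum_{j\ge1}\frac{j(j+1)}{2(j+1)!}=\frac{ew}2\le\frac2M .$$
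If $D\le3$, only $j\le2$ contributes. The entries of $U_1\mathbf 1$ all equal $Mw$, and those of $U_2\mathbf 1$ all equal $M(M-1)w^2$. ∎

### B. Auxiliary Lemmas and Proofs

Write $\mathcal E(y)=y^\top(I-W)y/K$, so that $\mathcal E\ge\lambda V$. Let $\mathcal D=\lambda V$ if $D\le3$, and $\mathcal D=\mathcal E$ otherwise. Note that $q_3\ge1/256$ when $D\ge4$.

**Lemma 1.** Under the condition of Theorem 1(a), $\mathbb EV(Py)\le V(y)-c\,\mathcal D(y)$ for each fixed graph and each $y$.

*Proof.* Assume $\bar y=0$. Then
$$KV(Py)\le\|Py\|^2=\mathbf 1^\top Py^2-J,\qquad J=\tfrac12\sum_{v,u,u'}P_{vu}P_{vu'}(y_u-y_{u'})^2 .$$

Let $D\le3$. Proposition 1 gives $\mathbb E\,\mathbf 1^\top Py^2=\|y\|^2$. Since $P\ge W-F$ and $\Pr(s_v\le\min(s_u,s_{u'}))\ge1/3$, we have $\mathbb EJ\ge y^\top(I-W^2)y/3\ge\lambda\|y\|^2/3$.

Let $D\ge4$. We use
$$P_{vu}P_{vu'}\ge(W-F)_{vu}\sum_zF_{vz}(W-F)_{zu'} .$$
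For $z\notin\{u,v\}$, the term equals $W_{uv}W_{vz}W_{zu'}$ whenever $z$ is lowest and $v$ is second lowest among the at most four clients involved. This has probability at least $q_3$. Subtracting the terms with $z=v$ and with $z=u$ from the unrestricted sum gives
$$\mathbb EJ\ge q_3\,y^\top\big[(I-W^3)-w(I-W^2)-w(I-W)\big]y\ge q_3K\mathcal E(y)/3 .$$
The last step uses $1+x+x^2-w(2+x)\ge1/3$ on $[-1,1]$. By Cauchy–Schwarz,
$$|g^\top(I-W)y^2|=\tfrac12\Big|\sum_{u,v}W_{uv}(g_u-g_v)(y_u^2-y_v^2)\Big|\le\sqrt2\,\Gamma K\sqrt{\mathcal EV}\le\frac{\sqrt2\,\Gamma}{\sqrt\lambda}K\mathcal E .$$
For $\lambda\ge C/M^2$, this is at most $q_3K\mathcal E/6$. Proposition 1 finishes the proof. ∎

**Lemma 2.** For large $C_1$, Algorithm 1 produces a $(K,M,\lambda)$-network.

*Proof.* Fix $y$ and a side. Let $p_a$ be the mean of $y$ on $A_a$. Let $\mathcal E_a=w\sum(y_u-y_v)^2$, summed over the edges meeting level $a$.

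The eigenvalue condition gives $\sum_{u\in A_a}(y_u-p_a)^2\le C\mathcal E_a$. Averaging $(y_v-p_a)^2\le2(y_v-y_u)^2+2(y_u-p_a)^2$ over color-1 edges extends this bound to $B_a$. Averaging in the same way over color-2 edges gives
$$n_{a+1}(p_{a+1}-p_a)^2\le C(\mathcal E_a+\mathcal E_{a+1}),\qquad n_0(p_0^+-p_0^-)^2\le C(\mathcal E_0^++\mathcal E_0^-),$$
where superscripts mark the sides. By (2),
$$\sqrt{n_a}\,|p_a-p_0|\le2\sum_{b=1}^ae^{-\beta(a-b)/2}\sqrt{n_b}\,|p_b-p_{b-1}| .$$
Young's convolution inequality yields $\sum_an_a(p_a-p_0)^2\le C\beta^{-2}\sum_a\mathcal E_a$. Since $K\le Cn_0/\beta$, we conclude that
$$\|y-p_0^+\mathbf 1\|^2\le C\beta^{-2}y^\top(I-W)y .$$
So the second eigenvalue of $W$ is at most $1-\beta^2/C\le1-\lambda$. The least eigenvalue is at least $-1+2w\ge-1+\lambda$. ∎

Let $\mathbb T$ be the connected infinite graph that models a typical neighborhood. Its vertices have type $A$ or $B$, and:

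- each $A$-vertex has $d_0$ color-0 neighbors of type $A$;
- each $B$-vertex lies in a color-0 clique of $d_0+1$ vertices of type $B$;
- each vertex has $d_1$ color-1 and $d_2$ color-2 neighbors of the other type;
- every cycle lies inside one of the cliques.

The level rises by one along a color-2 edge from $A$ to $B$. It is unchanged along colors 0 and 1.

**Lemma 3.** Let $D\ge4$. A walk on $\mathbb T$ whose starting type is uniform has expected level change at least $2c_0/M$, for an absolute constant $c_0>0$.

*Proof.* Let $N_{xy}$ be the expected number of visits to type $y$ from a start of type $x$. We first show that $N_{AB}=N_{BA}$.

Group the self-avoiding paths by their sequence of edge kinds: color 0 within type $A$, clique, color 1, or color 2. The number of paths with a given admissible sequence is a product over its maximal runs. A run of $i$ clique edges contributes $d_0(d_0-1)\cdots(d_0-i+1)$. A run of $i$ edges of another kind, of degree $d$, contributes $d(d-1)^{i-1}$. Reversal preserves this product and exchanges the sequences from $A$ to $B$ with those from $B$ to $A$. This proves the claim.

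The pointer of a visited vertex changes the level by $wd_2$ on average at type $A$, and by $-wd_2$ at type $B$. With $g_x=N_{xA}+N_{xB}$, the expected total change is therefore
$$\tfrac12wd_2(N_{AA}-N_{AB}+N_{BA}-N_{BB})=\tfrac12wd_2(g_A-g_B).$$

Let $b_j(x)$ count the non-backtracking $j$-step paths from $x$ that are not self-avoiding, and put $\delta_x=\sum_jq_jw^jb_j(x)$. All vertices start equally many non-backtracking paths, so $g_A-g_B=\delta_B-\delta_A$.

An $A$-vertex $v$ lies on no cycle. Hence a path counted by $b_j(v)$ still repeats a vertex after its first step is removed, and $b_j(v)\le\sum_{u\sim v}b_{j-1}(u)$. The right side vanishes for $j\le3$, and $q_j\le q_{j-1}/5$ for $j\ge4$. Thus $\delta_A\le\max(\delta_A,\delta_B)/5$, which forces $\delta_A\le\delta_B/5$. Triangles give $\delta_B\ge q_3w^3d_0(d_0-1)\ge c/M$. ∎

Return to Algorithm 1. Let $h_+(v)=\max(a-r,0)$ if $v$ is at level $a$ of side $+$, and let $h_+=0$ on the other side. Define $h_-$ likewise, and put $h=h_++h_-$. These functions do not depend on the round, and they change by at most one along an edge.

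**Lemma 4.** Let $D\ge4$ and $\theta=c_1/M$, for a small absolute constant $c_1$. Averaging over the graph and the walk from any client $v$,
$$\mathbb Ee^{-\theta h(X_1)}\le(1-c/M^2)\,e^{-\theta h(v)}+Ce^{-\theta\Lambda}.\tag{6}$$
The same bound holds with $h_\pm$ in place of $h$ whenever $h_\pm(v)>0$.

*Proof.* Let $v$ be at level $a>r$ of side $+$. Consider the function equal to the level on side $+$ and to zero on side $-$, and let $\xi$ be its change along the walk. Then $|\xi|\le\ell$ and $h_+(X_1)\ge h_+(v)+\xi$.

*Case $a<L-r$.* By symmetry, we may take $v$ uniform in its level. Delete the edges of Step 6, and call $v$ *clean* if every cycle in its radius-$r$ ball lies inside a clique.

In a uniform regular or regular bipartite graph of fixed degree on $m$ vertices, any $j$ prescribed edges are all present with probability $O(m^{-j})$, with a constant depending on $j$ and the degree. This follows from the configuration model [13]. The conditioning in Step 3 at most doubles the bound.

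Suppose $v$ is not clean, and contract the cliques. Then $v$ lies in a connected subgraph with $j$ random edges and at most $j-1$ other nodes, where $j$ is bounded in terms of $M$. A union bound shows that this has probability $O_M(1/n_*)$.

The columns of $U_j$ sum to at most one. So, by (2), the expected number of visits to spare clients within $r$ steps is at most
$$\sum_{j\le r}q_j\,\frac{n_{a-j}-n_{a+j+1}}{2n_a}\le\sum_jq_j(2j+1)2^j\varepsilon\le C\varepsilon .$$

A clean ball embeds in $\mathbb T$, preserving types, colors and level differences. From a clean start, we can therefore couple the two walks until a spare client is visited or $r$ steps have passed. If the coupling fails, each walk takes at most $e$ further steps in expectation. Lemma 3 gives
$$\mathbb E\xi\ge\frac{2c_0}M-2e\Big(C\varepsilon+\frac1{r!}+O_M(1/n_*)\Big)\ge\frac{c_0}M,$$
by the choices of $C_2$, $n_*$ and $c$ in Section IV-B. By (4),
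$$\mathbb Ee^{-\theta\xi}\le1-\theta c_0/M+\theta^2\,\mathbb E[\ell^2e^\ell]\le1-c/M^2$$
for small $c_1$.

*Case $a\ge L-r$.* Here $\mathbb Ee^{-\theta h_+(X_1)}\le e^{-\theta(\Lambda-r)}\mathbb Ee^{\ell}\le Ce^{-\theta\Lambda}$, because $\theta r$ is an absolute constant.

This proves the claim for $h_+$, and by symmetry for $h_-$. Since $h\ge h_\pm$, it also proves (6) outside the center.

A client in the center is placed in a set $A_r'$ with probability at least $c/r$. Its pointer then leads to level $r+1$ with probability at least $1/8$, and the walk ends there with conditional probability at least $1/2$. Hence $\mathbb Ee^{-\theta h(X_1)}\le1-c\theta/r\le1-c/M^2$. ∎

The last lemma applies to every $(K,M,\lambda)$-network.

**Lemma 5.** Let $D=\infty$, $\lambda\le c/M^2$ and $\alpha=c_2M\sqrt\lambda$, for a small absolute constant $c_2$. Put
$$\kappa=\frac{\lambda}{400\alpha},\qquad T_0=\Big\lceil\frac{5\log K}{\kappa}\Big\rceil,\qquad p=(5K)^{-1/\alpha}.$$
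Fix the graphs, and run two walks from arbitrary clients using independent indexes and pointers. With probability at least $p^2/20$, they have the same endpoint in one of the first $T_0$ rounds.

*Proof.* We may assume $\alpha\le1/2$ and $\kappa\le1$. For a probability row vector $\nu$, let $Z(\nu)=\sum_v\nu_v^\alpha\in[1,K]$. This function is concave, and it does not decrease under doubly stochastic matrices.

*Step 1: Reuse contains a heat flow.* Let $H=We^{-(I-W)/2}$. We claim that $\mathbb EP\ge H/2$.

Suppose the pointers follow a self-avoiding $j$-step path and then take any one further step. The indexes make this the whole walk with probability at least $\frac1{(j+1)!}-\frac1{(j+2)!}$. Hence
$$\mathbb EP\ge\tfrac12\sum_j\frac{U_jW}{(j+1)!}.$$
Loop erasure splits an $m$-step path into a self-avoiding $j$-step path and $j+1$ closed paths, possibly empty. Their lengths can be chosen in $\binom mj$ ways. The closed paths of a given length at a given vertex have total weight at most one. Thus $W^m\le\sum_j\binom mjU_j$, and
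$$e^{W/2}\le e^{1/2}\sum_j\frac{U_j}{2^jj!}\le e^{1/2}\sum_j\frac{U_j}{(j+1)!}.$$
This proves the claim. We can therefore write $\mathbb EP=\frac14H+\frac34Q$, where $Q$ is stochastic and $Q\ge H/3\ge(W+W^2)/10$.

*Step 2: The remainder costs little.* We claim that
$$Z(\nu Q)\ge(1-C\alpha/M^2)Z(\nu).\tag{7}$$
For $M<28$, this follows from $Z(\nu Q)\ge3^{-\alpha}Z(\nu)$. For $M\ge28$, set
$$S=Q+\tfrac43W\operatorname{diag}(g-\min g)(I-W).$$
Proposition 1 shows that $S$ has unit row and column sums, and that $|S-Q|\le(28/M)Q$. So $S$ is doubly stochastic. Jensen's inequality in each column, together with $x^\alpha\ge1+\alpha\log x$, gives
$$Z(\nu Q)\ge\sum_{u,v:\,S_{uv}>0}S_{uv}\Big(\frac{\nu_uQ_{uv}}{S_{uv}}\Big)^\alpha\ge\sum_u\nu_u^\alpha\Big(1-\alpha\sum_vS_{uv}\log\frac{S_{uv}}{Q_{uv}}\Big).$$
The inner sum is at most $\sum_{v:\,Q_{uv}>0}(S_{uv}-Q_{uv})^2/Q_{uv}\le(28/M)^2$. This proves (7).

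*Step 3: The heat flow spreads mass.* For $0<\zeta\le1/2$, put $x=\nu We^{-\zeta(I-W)}$ and $\varphi=x^{\alpha/2}$. All entries of $x$ are positive. For $a>b>0$, Cauchy–Schwarz applied to $\int_b^az^{\alpha/2-1}dz$ gives
$$(a^{\alpha/2}-b^{\alpha/2})^2\le\frac{\alpha^2}{4(1-\alpha)}(a-b)(b^{\alpha-1}-a^{\alpha-1}).$$
Therefore
$$\frac{dZ(x)}{d\zeta}=\alpha w\sum_{\text{edges }uv}(x_u-x_v)(x_v^{\alpha-1}-x_u^{\alpha-1})\ge\frac{2\lambda}\alpha\|\varphi-\bar\varphi\mathbf 1\|^2 .$$

Call the round *flat* for $\nu$ if $\|\varphi-\bar\varphi\mathbf 1\|^2\le\|\varphi\|^2/100$ for some $\zeta$. If it is not flat, then $Z(\nu H)\ge(1+4\kappa)Z(\nu)$, since $\|\varphi\|^2=Z(x)$.

For small $c_2$, the relative loss in (7) is at most $\kappa/100$. Follow the law of one walk through the rounds. By concavity, $\log Z$ rises by at least $\kappa/2$ in a non-flat round and falls by at most $\kappa/50$ in a flat round. So the number of non-flat rounds among the first $T_0$ is at most $2\log K/\kappa+T_0/25<T_0/2$. Some round is therefore flat for both walks.

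*Step 4: Flat laws overlap.* At a flat value of $\zeta$, we have $K\bar\varphi^2\ge0.99\|\varphi\|^2\ge0.99$. Chebyshev's inequality gives $\varphi\ge\bar\varphi/2$, and hence $x\ge p$, on at least $0.95K$ clients.

The rest of the heat flow maps $\min(x,p)$ to a vector in $[0,p]^K$ with mean at least $0.95p$. Thus $\nu H\ge p/2$, and so $\nu\,\mathbb EP\ge p/4$, on at least $0.9K$ clients. Two such laws have inner product at least $0.8Kp^2/16\ge p^2/20$. ∎

### C. Proof for Theorem 1

**Part (a).** Iterating Lemma 1 gives $\mathbb EV(\omega^t)\le(1-c\lambda)^tV(\omega^0)$, and $V(\omega^0)\le1$.

**Part (b).** Use Algorithm 1, which is admissible by Lemma 2. Set $\omega_v^0=\pm1$ when $h_\pm(v)>0$, and $\omega_v^0=0$ in the center.

Suppose $h_+(v)>0$, and stop $X_i$ when $h_+$ first vanishes. By Lemma 4, the stopped version of $e^{-\theta h_+(X_i)}-Cie^{-\theta\Lambda}$ is a supermartingale. So the walk stops within $t$ rounds with probability at most $e^{-\theta h(v)}+Cte^{-\theta\Lambda}$. By (5),
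$$\mathbb E[\omega_v^0\omega_v^t]\ge1-2e^{-\theta h(v)}-Cte^{-\theta\Lambda}.$$
This also holds on side $-$ by symmetry, and trivially in the center.

Each level contains at most $C\beta K$ clients. Hence the mean of $e^{-\theta h}$ is at most $C\beta(r+1+1/\theta)\le1/16$. By (3), the last term is at most $1/8$ for all $t\le(K\sqrt\lambda)^{\theta/(4\beta)}$.

For these $t$, we obtain $\mathbb E\langle\omega^0,\omega^t\rangle/K\ge3/4$. The vector $\omega^0$ has mean zero and norm at most $\sqrt K$, so $\mathbb EV(\omega^t)\ge9/16$. Finally, $\theta/(4\beta)=c_1/(4C_1M\sqrt\lambda)$.

**Part (c).** Fix the graphs, and run two walks using the *same* indexes and pointers. Once their endpoints agree, they agree in all later rounds.

Call $\{u_0,\dots,u_\ell\}$ the *trace* of a walk in a round. Trajectories with disjoint traces in every round depend on disjoint random variables. So the probability that the traces never meet is the same as for independent walks. By Lemma 5, they meet within $T_0$ rounds with probability at least $p^2/20$.

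Suppose the walks begin round $i$ at distance $m$ in that round's graph. Let $I_i$ be the conditional probability that their traces meet in that round. By (4) and the same comparison,
$$I_i\le\sum_{j=0}^m\frac1{j!\,(m-j)!}=\frac{2^m}{m!}.$$
The walks merge if the pointers follow a shortest path from one to the other and the indexes decrease along it. This has probability
$$\frac{w^m}{(m+1)!}\ge\frac{(w/2)^m}{m!}\ge e^{-8/w}\Big(\frac{2^m}{m!}\Big)^2\ge e^{-8/w}I_i^2 .$$
The middle step uses $(8/w)^m/m!\le e^{8/w}$.

Some $i\le T_0$ has $\mathbb EI_i\ge p^2/(20T_0)$. By Jensen's inequality, from any pair of starts the walks merge within $T_0$ rounds with probability at least
$$\pi=e^{-8/w}\big(p^2/(20T_0)\big)^2 .$$
By (5), $\mathbb EV(\omega^{jT_0})\le2(1-\pi)^j$. Hence
$$\tau_\infty\le T_0\lceil2/\pi\rceil\le Ce^{8(M+1)}T_0^3(5K)^{4/\alpha}.$$
Since $T_0\le CM^2K^{1/(M\sqrt\lambda)}$, the bound follows for large $K_M$.

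For the final statement, $K\ge K_M/\lambda$ gives $K\sqrt\lambda\ge\sqrt K$ and $K\ge K_M$. Combine (b) and (c). ∎

### D. Proof for Theorem 2

**Part (a).** Fix the graphs and condition on $x=\omega^{t-1}$. Write $V$ and $\mathcal D$ for their values at $x$, summed over model coordinates. Put $\Xi=\|\nabla f(\bar x)\|^2+\sigma_l^2+\sigma_g^2$. If $G_k$ is the mean stochastic gradient of client $k$ in this round, then
$$\omega^t=Px-\gamma RG .$$

*Local iterates.* Given the indexes, let $\chi_k$ be the largest root-mean-square distance from $\bar x$ among the $E_l+1$ local iterates of client $k$. Put $a_k=\|x_k-\bar x\|$ and $b_k=\|\nabla f_k(\bar x)\|+\sigma_l$. Then
$$\chi\le F\chi+Wa+\gamma(b+\mu\chi).$$
Since $\gamma\mu\le1/2$, this gives $\chi\le\sum_j2^{j+1}F^j(Wa+\gamma b)$. For fixed $y$, (4) gives $\mathbb E\|F^jy\|^2\le\mathbf 1^\top\mathbb EF^jy^2\le q_j\|y\|^2$. The series $\sum_j2^j\sqrt{q_j}$ is bounded by an absolute constant, so Minkowski's inequality yields
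$$\mathbb E\|\chi\|^2\le\mathbb E\|R\chi\|^2\le CK(V+\gamma^2\Xi),\qquad\mathbb E\|RG\|^2\le CK(\Xi+\mu^2V).\tag{8}$$

*Disagreement.* Lemma 1, Young's inequality, (8) and the stepsize bound give
$$\mathbb EV(\omega^t)\le V-c\mathcal D+C\gamma^2\Xi/\lambda .$$
The initial disagreement is zero. Summing over rounds,
$$\lambda\sum_t\mathbb EV\le\sum_t\mathbb E\mathcal D\le\frac{C\gamma^2}\lambda\sum_t\mathbb E\Xi.\tag{9}$$

*Descent.* Given the indexes, $\mathbb EG_k$ is within $\mu\chi_k$ of $\nabla f_k(\bar x)$. Proposition 1 and Cauchy–Schwarz give
$$\tfrac1K\|g^\top(I-W)x\|\le\Gamma\sqrt{\mathcal D},\qquad\Big\|\tfrac1K\sum_kg_k\nabla f_k(\bar x)-\bar g\nabla f(\bar x)\Big\|\le\Gamma\sigma_g .$$
Hence $\mathbb E[\bar\omega^t-\bar x]=-\gamma\bar g\nabla f(\bar x)+z$, where $\bar g\ge1$ and
$$\|z\|^2\le C\big[\Gamma^2\mathcal D+\gamma^2\Gamma^2\Xi+\gamma^2\mu^2(V+\gamma^2\Xi)\big].$$
Smoothness and (8) now give
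$$\mathbb Ef(\bar\omega^t)\le f(\bar x)-\frac\gamma2\|\nabla f(\bar x)\|^2+\frac{\|z\|^2}{2\gamma}+C\mu(V+\gamma^2\Xi).$$
Summing over rounds and applying (9),
$$\sum_t\mathbb E\|\nabla f(\bar\omega^{t-1})\|^2\le\frac{2\Delta}\gamma+C\Big(\frac{\Gamma^2}\lambda+\frac{\mu\gamma}{\lambda^2}\Big)\sum_t\mathbb E\Xi .$$
The hypotheses make the last coefficient at most $1/2$, so the gradient part of $\Xi$ is absorbed on the left. Finally,
$$\mathbb E\|\nabla f(\tilde\omega^t)\|^2\le2\|\nabla f(\bar x)\|^2+C\mu^2(V+\gamma^2\Xi),$$
and one more use of (9) proves the bound.

**Part (b).** Let $\phi$ be the Huber function, with $\phi(0)=0$ and $\phi'(x)=\max(-1,\min(x,1))$. Put $\mathcal I=\{k:h(k)\le1/\beta\}$ and
$$f_k(x)=\begin{cases}\phi(x),&k\in\mathcal I,\\ \phi(x-1)/100,&k\notin\mathcal I.\end{cases}$$
Start at $\omega^0=1$ and use exact gradients. The stated values of $\mu,\sigma_g,\sigma_l$ and the bound on $\Delta$ hold, and all iterates stay in $[0,1]$.

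By (2) and (3), the fractions of clients with $h\le1/\beta$ and with $h\ge2/\beta$ are close to $1-e^{-1}$ and $e^{-2}$. With our choice of constants, they are at least $1/2$ and $1/10$. In particular,
$$f'(x)\ge x/2-1/100\quad\text{on }[0,1].\tag{10}$$

Let $y^t=\mathbf 1-\omega^t$ and $\rho_t=(1-\eta_t/100)^{E_l}$. By concavity, $1-(1-\eta_t)^{E_l}\le100(1-\rho_t)$. So local training maps a value $y$ to at most $\rho_ty+100(1-\rho_t)\mathbf 1\{k\in\mathcal I\}$. Since $\rho_t\le1$,
$$y^t\le Fy^t+\rho_t(W-F)y^{t-1}+100(1-\rho_t)\mathbf 1_{\mathcal I}.$$
Moving $Fy^t$ to the left and multiplying by $R\ge0$ gives
$$y^t\le\rho_tPy^{t-1}+100(1-\rho_t)R\mathbf 1_{\mathcal I}.$$

Let $\hat P,\hat R$ be the means of $P,R$ over both the graph and the indexes. The rounds are independent and $y^0=0$, so
$$\mathbb Ey^t\le100\sum_{i=1}^t(1-\rho_i)\Big(\prod_{j=i+1}^t\rho_j\Big)\hat P^{\,t-i}\hat R\,\mathbf 1_{\mathcal I}.$$
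The scalar weights in this sum telescope to at most one.

Let $\psi=e^{-\theta h}$. Then $\mathbf 1_{\mathcal I}\le e^{\theta/\beta}\psi$, and (4) gives $\hat R\psi\le\sum_jq_je^{\theta j}\psi\le C\psi$. Iterating (6) gives $\hat P^i\psi\le\psi+CM^2e^{-\theta\Lambda}\mathbf 1$ for all $i$. By (3) and the choice of $K_M$, we have $M^2e^{-\theta\Lambda}\le e^{-2\theta/\beta}$. Since $\theta/\beta$ exceeds a large absolute constant,
$$\mathbb Ey_k^t\le Ce^{-\theta/\beta}\le1/200\qquad\text{for all }t\text{ and all }k\text{ with }h(k)\ge2/\beta-1 .$$

By (1) and the unit column sums of $W$,
$$\sum_{k:\,h(k)\ge2/\beta}(1-\tilde\omega_k^t)\le\sum_{j:\,h(j)\ge2/\beta-1}(y_j^t+y_j^{t-1}).$$
The right side has mean at most $K/100$. Hence $\mathbb E\tilde\omega^t\ge1/10-1/100=0.09$. By (10), $\mathbb Ef'(\tilde\omega^t)\ge0.035$, and Jensen's inequality gives $\mathbb E|f'(\tilde\omega^t)|^2\ge10^{-3}$. ∎
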